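# Series-Parallel Mechanical Circuit Synthesis of One-Inerter Admittances Without Levers: Four Inerters Suffice and Are Sometimes Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the rational positive-real admittances that need exactly one inerter when ideal levers are allowed. It determines the worst-case number of inerters needed to realize them by series-parallel circuits without levers, where the numbers of springs and dampers are unrestricted. For admittances with a pole at the origin, this number is one at order two, three at orders three and four, and four at every order from five onward. At each order, the worst case occurs on a nonempty open set of coefficients. The admittances in that set are not even limits of admittances of series-parallel circuits with fewer inerters. In particular, no additional springs and dampers can extend the six-element circuits of Wang, Chen, and Liu, which contain at most two inerters, to a series-parallel family covering the whole third-order class.

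*Keywords:* Passivity, positive-real function, circuit synthesis, inerter, Cauchy index, lower bound.

## 1. Introduction

Every rational positive-real function is the admittance of a circuit of dampers, springs, and inerters [1], which are the mechanical analogues of resistors, inductors, and capacitors. Brune's procedure [2] uses the least possible number of energy storage elements, but it requires ideal levers (transformers). The Bott-Duffin procedure [3] gives a series-parallel circuit without levers, at the price of many more elements. Since the inerter is the most elaborate of the three devices, its count is of separate interest [4].

Wang, Chen, and Liu [5] investigated the third-order admittances with a pole at the origin that are realizable by series-parallel circuits with at most six elements. Their circuits contain one or two inerters in cases where the Bott-Duffin circuit contains three, and several of them achieve this by removing only part of the pole at the origin. It is natural to ask how far the saving of inerters can be carried if arbitrarily many springs and dampers may be used, and what happens at higher orders.

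With levers, the least number of inerters is given by a Cauchy index [6, 7]. Without levers, Hughes and Smith [8] proved that a series-parallel realization of a biquadratic minimum function needs six energy storage elements. Hughes [9] proved that arbitrary circuits need five for almost all such functions, and obtained minimal series-parallel realizations with three storage elements in [10]. The bounds in [8, 9] concern functions that three inerters always realize. At higher orders, the Bott-Duffin procedure uses at least $n$ inerters for a minimum function of order $n$, even if one is enough with levers (see Example 2).

This paper finds the exact worst case at every order for admittances that have a pole at the origin and need one inerter with levers (Theorem 3). The main part is the lower bound. One constructs admittances of this kind that no series-parallel circuit with three inerters can realize or approximate (Theorem 2). The matching upper bound comes from a synthesis cycle with four inerters and two spring-damper remainders (Theorem 1).

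Several ideas are taken from earlier work. The absence of dissipation at a minimum frequency is the basis of [8, 9, 11], and it is applied here to limits of arbitrarily long ladders. The splitting of the real part goes back to Miyata [12], and zero shifting is classical [13]. Related operator methods appear in [14]. The nonnegative polynomial in Lemma 1 is borrowed from the theory of generalized Nevanlinna functions [15].

Unless levers are mentioned, a *circuit* means a one-port series-parallel damper-spring-inerter circuit with positive and finite element values. All the results also apply to RLC circuits.

## 2. Notations

The *order* $\delta(Y)$ of an admittance $Y$ is its McMillan degree, and its *stiffness* is $F(s)=sY(s)$. Springs, dampers, and inerters have stiffnesses $k$, $cs$, and $bs^2$. Parallel and series connections give $F+G$ and $F:G:=FG/(F+G)$. Here $F:\infty=F$, and ":" takes precedence over "+".

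The map $F\mapsto F^\#$, where $F^\#(s)=1/F(1/s)$, exchanges series and parallel connections and preserves the type of each element.

A *spring map* is a Möbius map with nonnegative constant coefficients and positive determinant. It can be written in each of the forms
$$T(w)=\kappa+(\lambda w):\kappa',\qquad T(w)=\kappa':(\kappa+\lambda w), \tag{1}$$
for suitable $0\le\kappa<\infty$, $0<\kappa'\le\infty$, and $\lambda>0$.

Let $u=\omega^2$. For a real polynomial $p$, $|p|^2$ denotes $|p(j\omega)|^2$ as a polynomial in $u$. If $p$ is monic with its roots in $\{\Re s<0\}\cup\{0\}$, then $\arg p(j)$ is the sum of the principal arguments of its linear factors.

For a rational admittance, let $\rho(u)=\Re Y(j\omega)$ and $d\sigma=(2/\pi)\rho\,d\omega$. All integrals in $\omega$ are over $(0,\infty)$, and the symbols $Y,F,\rho,\sigma$ share their indices. A term $r/(s+x)$ of $Y$ with $x>0$ contributes $rx/(u+x^2)$ to $\rho$.

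If $Y$ is positive-real and has no pole on $j\mathbb R\cup\infty$ except possibly at the origin, then
$$F(s)=F(0)+\int\frac{s^2\,d\sigma}{s^2+u},\qquad\text{and}\qquad F(s)=F(\infty)-\int\frac{u\,d\sigma}{s^2+u}\quad\text{if }F(\infty)<\infty. \tag{2}$$
These formulas remain valid at $s=j\omega_0$ if $\rho(\omega_0^2)=0$. The admittance *defined by* a bounded rational $\rho\ge0$ is the one given by (2) with $F(0)=0$.

A stiffness is *lossless at $j$* if $F(j)\in\mathbb R\cup\infty$. It is *lossy* if it is non-real somewhere on $j\mathbb R$. A *minimum function* is a positive-real function with no pole or zero on $j\mathbb R\cup\infty$ whose real part vanishes at a positive frequency.

## 3. Problem Formulation

For a rational positive-real $Y$, let $\beta(Y)$ be the least number of inerters in a circuit realizing $Y$. Let $\gamma(Y)$ be the number of jumps of $Y$ from $-\infty$ to $+\infty$ along $\mathbb R\cup\infty$, minus the number of opposite jumps. Define the *index*
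$$\nu(Y)=\tfrac12\big(\delta(Y)-\gamma(Y)\big).$$
Every realization of $Y$, with or without levers, contains at least $\nu(Y)$ inerters, and this number is attained when levers are allowed [6, 7].

Let $\mathcal Y_n$ be the set of positive-real admittances
$$Y(s)=\frac{a_ns^n+\dots+a_1s+a_0}{b_ns^n+\dots+b_1s} \tag{3}$$
of order $n$ with $\nu(Y)=1$. The task is to find the maximum of $\beta$ over $\mathcal Y_n$.

Since springs and dampers are not counted, infinitely many configurations have to be excluded, together with their limits. Let $\mathcal R_m$ be the set of functions $F:(0,\infty)\to(0,\infty)$ that are pointwise limits of stiffnesses of circuits with at most $m$ inerters. Positive-real functions form a normal family. Hence the convergence is locally uniform in $\Re s>0$, and $\mathcal R_m$ contains all its positive finite limits.

For $g\in\mathcal R_0$, the function $g/s$ is a Stieltjes function $c+\int_{[0,\infty)} d\mu(t)/(s+t)$ with $c\ge0$ and $\mu\ge0$, because that class is closed under pointwise limits [16, Chapter 2]. The following standard consequences will be used.

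- $g$ is holomorphic and zero-free in $\Omega=\mathbb C\setminus(-\infty,0]$.
- On $(0,\infty)$, $g$ is nondecreasing and $g/s$ is nonincreasing.
- For $\omega>0$, $g(j\omega)$ lies in the closed first quadrant, and it is real only if $g$ is constant.
- The functions with $g(1)=1$, and their reciprocals, are locally uniformly bounded in $\Omega$.

## 4. Main Results

Lemmas 1–5 give the properties of the index and the structure of limit circuits. Theorem 1 gives the upper bounds, Theorem 2 gives the main lower bound, and Theorem 3 combines them.

### 4.1 Basic Lemmas

**Lemma 1.** *Let $Y$ be rational and positive-real.*

1. *$\nu(Y)$ is a sum over the poles. A non-real pair of order $l$ contributes $l$, and a pole at infinity contributes $1$. A real pole of order $l$ contributes $\lfloor l/2\rfloor$ if its leading Laurent coefficient is positive, and $\lceil l/2\rceil$ otherwise.*
2. *$\nu(Y)=0$ if and only if $\beta(Y)=0$.*
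3. *$\nu(Y)+\nu(1/Y)=\delta(Y)$. The index is invariant under $\#$, and is locally constant among functions of a fixed order.*
4. *Completely removing a pole, or a pair of poles, of $Y$ or $1/Y$ on $j\mathbb R\cup\infty$ lowers the index by the number of inerters removed. Removing a damper or a spring, with a nonzero positive-real remainder, leaves the index unchanged.*
5. *$\nu(Y)\le m$ if and only if there are real polynomials $Q\ne0$ and $p$ of degree at most $2m$, with $Q\ge0$ on $\mathbb R$, such that*
$$QY=p+\sum_l\frac{r_l}{s+x_l},\qquad r_l>0,\ x_l\ge0. \tag{4}$$

*Proof.* Both $\delta$ and $\gamma$ are sums over the poles, which gives part 1. Thus $\nu=0$ means $Y=c+\sum r_l/(s+x_l)$ with $r_l>0$, which is the Foster form of a spring-damper circuit. Part 3 holds because $-\gamma$ is the topological degree of $Y$ on $\mathbb R\cup\infty$. Part 4 follows from parts 1 and 3.

For part 5, let $Q$ vanish at each non-real pole to the order of that pole, and at each real pole to twice its contribution. This gives (4). Conversely, (4) forces at least these zeros, and it forces $\deg Q\le2m-2$ if $Y$ has a pole at infinity. ∎

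**Lemma 2.** *For $i=1,2$, let $Y_i$ be a finite pointwise limit on $(0,\infty)$ of rational positive-real functions of index at most $m_i$. If $Y_1+Y_2$ is rational, then each $Y_i$ is rational and $\nu(Y_i)\le m_i$.*

*Proof.* Normalize the polynomials $Q$ in (4) for the two sequences. Along a subsequence they converge to nonzero polynomials $Q_1,Q_2$.

For a function $f$, subtract its Taylor polynomial of degree $2m$ at $s=1$ and divide by $(1-s)^{2m+1}$. Call the result $S_m[f]$. This operation sends the right side of (4) to the Stieltjes function $\sum r_l(1+x_l)^{-2m-1}/(s+x_l)$.

Hence the two functions $S_{m_1+m_2}[Q_1Q_2Y_i]$ are Stieltjes functions. Their sum is rational, so both measures have finite support, and each $Y_i$ is rational.

Similarly, $S_{m_i}[Q_iY_i]$ is a rational Stieltjes function. Its constant term vanishes, because $Q_iY_i\ge0$ for large $s$. This gives (4) with $m=m_i$. ∎

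**Lemma 3.** *Every $F\in\mathcal R_m$ extends meromorphically to $\Omega$. Suppose that $m\ge1$, that $F\in\mathcal R_m\setminus\mathcal R_{m-1}$, and that $F$ is lossless at $j$. Then one of the following holds, where $T,T'$ are spring maps and $g\in\mathcal R_0$:*

1. *$F=T(G)$;*
2. *$F=T(T'(G):g)$ with $T'(G)(j)=0$;*
3. *$F=T(T'(G)+g)$ with $T'(G)(j)=\infty$.*

*Here $G=bs^2$ if $m=1$. If $m\ge2$, then $G=G_1+G_2$ or $G=G_1:G_2$, with $G_i\in\mathcal R_{m_i}$, $m_i\ge1$, and $m_1+m_2=m$. If $F(j)<0$, then case 1 holds and $G(j)<0$.*

*Proof.* See Appendix A. ∎

**Lemma 4.** *Let $F\in\mathcal R_1$ be lossless at $j$. If $F$ is not lossy, then it is constant or equals $T(s^2)$ for a spring map $T$. If $F$ is lossy, then it is of one of the types*
$$\text{(I)}\quad F=\kappa+\big(c(s^2+1)\big):g,\qquad\qquad\text{(II)}\quad F=\kappa:\Big(\frac{cs^2}{s^2+1}+g\Big),$$
*where $c>0$ and $g\in\mathcal R_0$ is nonconstant. For both types, $F(j)=\kappa\in[0,\infty]$, and $F/(s^2+1)$ is nonincreasing on $[1,\infty)$.*

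*Proof.* If $F\in\mathcal R_0$, then $F$ is constant. Otherwise, apply Lemma 3. By (1), $T'(G)$ equals $(c(s^2+1)):\kappa'$ in case 2, and $\kappa+cs^2/(s^2+1)$ in case 3. Write $T$ in the first or second form of (1), respectively, and absorb the inner constants into $g$. This gives (I) or (II), and the function is lossy exactly when $g$ is nonconstant.

The monotonicity holds for constants, for $s^2+1$, for $s^2/(s^2+1)$, and for $g$. It is preserved by both kinds of connection. ∎

**Lemma 5.** *Let $F\in\mathcal R_2$ be rational and lossy, with $F(j)<0$. Then there is a rational $F_3$ of type (I) or (II) such that*
$$F=\kappa_0:(R+F_3),\qquad R=\frac{s^2}{a+bs^2},\qquad 0<\kappa_0\le\infty,\ a>0,\ b\ge0, \tag{5}$$
*or*
$$F=\kappa_0+P:F_3,\qquad P=b(s^2+u_1),\qquad \kappa_0\ge0,\ b>0,\ 0\le u_1<1. \tag{6}$$
*In case (6), $F_3(j)>-P(j)>0$, and $F-\kappa_0-P=o(s^2+u_1)$ as $s\to j\sqrt{u_1}$. In particular, $\rho(u_1)=0$.*

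*Proof.* By Lemma 4, $F\notin\mathcal R_1$. By Lemma 3, $F=T(G)$, where $G(j)<0$ and $G$ is a connection of nonconstant $G_1,G_2\in\mathcal R_1$. By passivity, both $G_i$ are lossless at $j$.

They cannot both be lossy, since their values at $j$ would then lie in $[0,\infty]$. At least one is lossy, since $F$ is. Therefore the other is a spring map of $s^2$. Using (1) and absorbing constants into the lossy part, one obtains (5), or (6) with some $u_1\ge0$.

In case (6), the relations $(P:F_3)(j)<0$ and $F_3(j)\in[0,\infty]$ give $F_3(j)>-P(j)>0$. Hence $u_1<1$. Finally, $F-\kappa_0-P=-P^2/(P+F_3)$, where $F_3(j\omega)\ne0$ for $0<\omega<1$ and $F_3$ has at most a simple zero at the origin. ∎

### 4.2 Series-Parallel Realizations Containing at Most Four Inerters

**Lemma 6.** *Let $Y$ be a minimum function with $\rho(1)=0$. Then*
$$F=\kappa:\Big(bs^2+\frac{cs^2}{s^2+1}+s\tilde Y_1\Big)+(b's^2):\Big(\frac{c's^2}{s^2+1}+s\tilde Y_2\Big), \tag{7}$$
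*where the five constants are positive, and each $\tilde Y_i$ is positive-real with $\nu(\tilde Y_i)\le\nu(Y)-1$.*

*Proof.* For $d>0$, let $d\tau=d\sigma/(u^2+d^2)$ and
$$J(d)=\int\frac{u\,d\tau}{u-1}.$$
Since $\rho(0)>0$, one has $J(d)\to-\infty$ as $d\to0$. Since $\rho(\infty)>0$, one has $d^2J(d)\to+\infty$ as $d\to\infty$. Choose $d$ with $J(d)=0$.

Let $Y_1$ and $Y_2$ be defined by $d^2\rho/(u^2+d^2)$ and $u^2\rho/(u^2+d^2)$, so that $Y=Y_1+Y_2$. Their even parts are that of $Y$ multiplied by $d^2/(s^4+d^2)$ and $s^4/(s^4+d^2)$. These multipliers are positive on the negative real axis, and have one pair of poles in the left half-plane. By Lemma 1, $\nu(Y_i)\le\nu(Y)+1$.

By (2), with $\kappa=d^2\int d\tau$ and $b'=\int u\,d\tau$,
$$F_1=\kappa-d^2\int\frac{u\,d\tau}{s^2+u},\qquad F_2=b's^2-s^4\int\frac{u\,d\tau}{s^2+u}.$$
Thus $F_1(j)=\kappa$, and $F_1=\kappa+O(s^{-2})$ at infinity. After the series spring $\kappa$ is removed, the remaining admittance has poles at $\pm j$ and at infinity. Removing these poles takes two inerters.

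Also, $F_2\sim b's^2$ at the origin and $F_2(j)=-b'$. After the series inerter $b'$ is removed, the remaining admittance has poles at $\pm j$. Removing them takes one more inerter.

By Lemma 1, the index falls by two in each branch. ∎

**Lemma 7.** *Any minimum function of order at most three with $\nu(Y)=1$ satisfies $\beta(Y)\le3$.*

*Proof.* At order two, the Bott-Duffin circuit [3] has three inerters. The proof for order three is given in Appendix B. ∎

**Theorem 1.** *Any rational positive-real admittance with $\nu(Y)=1$ satisfies $\beta(Y)\le4$. If it has a pole at the origin and order at most four, then $\beta(Y)\le3$.*

*Proof.* Apply the Foster preamble, that is, repeatedly remove the poles on $j\mathbb R\cup\infty$ and the minimum real part of the admittance or impedance.

If some step removes an inerter, then the remainder has index zero, so $\beta(Y)=1$. Otherwise the preamble reaches a minimum function of index one without using an inerter. After frequency scaling, Lemma 6 realizes this function with four inerters and two spring-damper circuits.

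Under the additional assumption, the minimum function has order at most three, and Lemma 7 applies. ∎

### 4.3 Lower Bounds on the Number of Inerters

**Lemma 8.** *Let $E=(2s^2+s+1)/(s^2+s+2)$. Then $k+sE\notin\mathcal R_2$ for $0\le k<1$.*

*Proof.* The function $F=k+sE$ has $F(j)=k-1<0$ and $\rho=2(u-1)^2/|s^2+s+2|^2$. Form (6) is impossible, because $\rho$ has no zero in $[0,1)$. In form (5), the unboundedness of $F$ forces $\kappa_0=\infty$. Then $R$ gives $E$ a pole on $j\mathbb R\cup\infty$, which is a contradiction. ∎

The bound of four inerters is based on the stiffness
$$F_*(s)=\frac{(xs+1)(30001s^2+300s+1)}{(s+x)\,q(s)},\qquad x=\frac{101}{99},\qquad q=s^2+300s+30001. \tag{8}$$
It satisfies $F_*^\#=F_*$. Since $(101+99j)(100+j)=10001(1+j)$, one has $F_*(j)=-1$.

By the symmetry, the numerator of $\rho_*$ is a palindromic quadratic in $u$, and it vanishes at $u=1$. Therefore
$$\rho_*=\frac{r(u-1)^2}{(u+x^2)\Psi},\qquad \Psi=|q|^2=u^2+29998u+30001^2,$$
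where $r>0$ because $F_*'(0)>0$. Hence $Y_*=F_*/s$ is positive-real. The roots of $q$ are non-real, so $\Psi>0$ for all real $u$.

**Lemma 9.** *There are no $F_1\in\mathcal R_1\cup\{0\}$ and $F_2\in\mathcal R_2\cup\{0\}$ with $F_*=F_1+F_2$.*

*Proof.* See Appendix C. Growth along the positive real axis excludes form (5) for $F_2$. The index then limits the poles that can cancel between $F_1$ and $F_2$, and the remaining cases are excluded at $s=j$. ∎

The function $F_*$ itself can be realized with three inerters, because a parallel spring and a series spring can be removed first. A small perturbation prevents both removals. For $0<\eta<1$, let $Y_\eta$ be defined by
$$\rho_\eta=\frac{(u-1)^2}{\Psi}\Big(\eta+\frac{r}{u+x^2}+\frac{F_*(0)\Psi(0)\,\eta}{u+\eta^2}\Big). \tag{9}$$

**Theorem 2.** *For all sufficiently small $\eta>0$, $Y_\eta$ is a fourth-order minimum function with $\nu(Y_\eta)=1$ and $F_\eta\notin\mathcal R_3$.*

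*Proof.* The poles of $Y_\eta$ are the roots of $q$ and the points $-x,-\eta$. The residues at the last two are positive, so $\nu(Y_\eta)=1$.

As $\eta\to0$, the probability measure $(2/\pi)\eta\,d\omega/(\omega^2+\eta^2)$ concentrates at the origin. By (2), $F_\eta\to F_*$ on $(0,\infty)$ and $F_\eta(j)\to-1$. Thus $Y_\eta$ is a minimum function with $F_\eta(j)<0$ for small $\eta$.

Suppose that $F_\eta\in\mathcal R_3$ along a sequence $\eta\to0$. By Lemma 4, $F_\eta\notin\mathcal R_1$. By Lemma 3, $F_\eta$ equals $T(G_1+G_2)$ or $T(G_1:G_2)$, with $G_1\in\mathcal R_1$ and $G_2\in\mathcal R_2$. Since $F_\eta(0)=0$ and $F_\eta(\infty)=\infty$, the spring map $T$ is multiplication by a positive constant.

Hence $F_\eta$ or $F_\eta^\#$ is the sum of a member of $\mathcal R_1$ and a member of $\mathcal R_2$. Both functions tend to $F_*$. Along a subsequence the two summands converge, which contradicts Lemma 9. ∎

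### 4.4 Summary

**Theorem 3.** *For series-parallel circuits with unrestricted numbers of springs and dampers,*
$$\beta_n:=\max_{Y\in\mathcal Y_n}\beta(Y)=\begin{cases}1,&n=2,\\3,&n=3,4,\\4,&n\ge5.\end{cases}$$
*Moreover, for each $n\ge2$ there is a nonempty open set of coefficients in (3) on which $Y\in\mathcal Y_n$ and $sY\notin\mathcal R_{\beta_n-1}$.*

*Proof.* For $n=2$, the Foster preamble uses one inerter. By Lemma 2, no admittance of index one has its stiffness in $\mathcal R_0$. A neighbourhood of $1/s+(2s+1)/(s+1)$ is the required open set.

For $n\ge3$, the upper bounds are given by Theorem 1. Let $Y_0=E$ if $n=3,4$, and let $Y_0=Y_\eta$ as in Theorem 2 if $n\ge5$. Consider
$$Y_0+\varepsilon\Big(1+\frac1s+\sum_{l=2}^{n-\delta(Y_0)}\frac1{s+l}\Big),\qquad\varepsilon>0.$$
This admittance has order $n$ and simple poles. Exactly one pair of poles is non-real, the residues at the real poles are positive, and the real part is bounded away from zero. These properties persist under small changes of the coefficients in (3), and they imply membership of $\mathcal Y_n$.

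By Lemma 8 and Theorem 2, $sY_0$ lies outside the closed set $\mathcal R_2$ or $\mathcal R_3$, respectively. So do the stiffnesses of all the nearby admittances, when $\varepsilon$ is small. ∎

**Remark 1.** The six-element realizability set in [5] has the same dimension as the set of all positive-real third-order admittances of the form (3). By Theorem 3, the set requiring three inerters also has this dimension, however many other elements are used.

## 5. Examples of Circuit Synthesis

**Example 1.** Consider the third-order admittance $Y=k/s+E$. For $k\ge1$,
$$sY=(k-1)+(2s+2):(2s^2+2).$$
This circuit has one inerter, and is a case of [5, Fig. 3(a)] when $k>1$. For $0<k<1$, Lemma 8 and Theorem 1 give $\beta(Y)=3$. Thus the least number of inerters jumps from one to three as soon as the static stiffness is too small for this partial removal of the pole.

**Example 2.** Take distinct $x_1,\dots,x_l\in(0,1]$ and positive $t_i$ with $\sum t_i=1/5$. Let
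$$y=\frac{13}5+\sum_{i=1}^l t_i\Big(1-2x_i+\frac{2x_i^2-2x_i+1}{s+x_i}\Big),\qquad G=\frac{s^2}{s^2+1}+sy.$$
Then $y$ is a spring-damper admittance, and the four-inerter circuit
$$F=1:(2s^2+G)+(2s^2):(1+G)=1+2s^2-\frac{1+4s^4}{1+2s^2+G}$$
has the form (7).

Since $y((-1+j)/2)=(13-j)/5$, the factor $2s^2+2s+1$ cancels. The first branch has index two, and the cancellation removes one non-real pair of poles. Hence $F/s$ is a minimum function of order $n=l+2$ and index one.

In comparison, a Bott-Duffin cycle uses three inerters. It leaves two remainders of order at least $n-3$, which are reciprocal up to a constant factor. By Lemma 1, any completion of that cycle contains at least $n$ inerters in total.

## 6. Conclusion

This paper has determined the worst-case number of inerters in lever-free series-parallel realizations of admittances that have a pole at the origin and need one inerter with levers. The number is three at orders three and four, and four at all higher orders, and these values occur on open sets. The lower bounds are proved only for series-parallel circuits. The proof of Theorem 2 uses compactness, and gives no numerical threshold for $\eta$.

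## Appendix A. Proof of Lemma 3

Use induction on $m$, and let $F_n\to F\in\mathcal R_m\setminus\mathcal R_{m-1}$. One may assume that each circuit has exactly $m$ inerters.

In a binary series-parallel decomposition of the $n$th circuit, let $G_n$ be the stiffness of the smallest subcircuit containing all the inerters. The rest is a ladder of spring-damper arms. Write a stiffness as $f/v$. A parallel arm $g$ sends $(f,v)$ to $(f+gv,v)$, and a series arm $1/h$ sends it to $(f,v+hf)$. Hence
$$F_n=\frac{AG_n+B}{CG_n+D},\qquad AD-BC=1.$$
For $s>0$, one has $A,D\ge1$, $B\ge\sum g$, and $C\ge\sum h$. Put $L_n=\sum g(1)+\sum h(1)$.

*Boundedness.* Suppose that $L_n\to\infty$ along a subsequence. Then $B+C\to\infty$ for every $s>0$. Since $B/D\le F_n\le A/C$, it follows that $AD\to\infty$. The ratio of these two bounds is $1-1/(AD)$, so $B/D\to F$. This gives $F\in\mathcal R_0$, which is excluded. Hence $L_n$ is bounded by some $L$.

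*The limit ladder.* Give each arm an interval of length $g(1)$ or $h(1)$ in $[0,L]$, starting from the inside, and spread the arm uniformly over it. The ladder becomes the system
$$\dot f=\dot\Gamma_n(t,s)\,v,\qquad \dot v=\dot H_n(t,s)\,f,$$
with zero coefficients on the unused interval. Here $\Gamma_n$ and $H_n$ are the accumulated values of $g$ and $h$.

These functions are holomorphic in $s\in\Omega$. They are Lipschitz in $t$, uniformly in $n$ and locally uniformly in $s$. Along a subsequence they converge to functions $\Gamma,H$. By the Picard series, the transfer matrices converge to that of the limit system, which is holomorphic in $\Omega$ with determinant one. Nonzero increments of $\Gamma$, and reciprocals of nonzero increments of $H$, belong to $\mathcal R_0$.

Along a further subsequence, $G_n$ converges, and so do its two parts if $m\ge2$. None of these limits is $0$ or $\infty$, because opening or shorting that part would give $F\in\mathcal R_{m-1}$. So the limit $G$ has the stated form. By induction, $G$ and $F$ are meromorphic in $\Omega$.

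*Power balance.* Suppose that $F$ is lossless at $j$. Solve the limit system at $s=j$, starting from a nonzero pair with $f/v=G(j)$. Then
$$\frac d{dt}(f\bar v)=\dot\Gamma\,|v|^2+\overline{\dot H}\,|f|^2,$$
and both terms lie in the closed first quadrant. The imaginary part of $f\bar v$ is initially nonnegative and finally zero. Therefore both terms are real almost everywhere, and $f\bar v$ is real and nondecreasing. Its zero set $I$ is a closed interval, possibly empty.

Outside $I$, the increments of $\Gamma$ and $H$ are real at $j$, so they are constant in $s$. These portions of the ladder are spring maps.

On $I$, either $f\equiv0$ or $v\equiv0$, since $(f,v)$ never vanishes. If $f\equiv0$, then the increments of $\Gamma$ on $I$ vanish at $j$, and hence for all $s$. This portion is then at most one series arm. Similarly, if $v\equiv0$, it is at most one parallel arm. This gives the three cases.

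If $F(j)<0$, then $f\bar v<0$ throughout, so $I$ is empty and $G(j)<0$. ∎

## Appendix B. Proof of Lemma 7

For a Hurwitz polynomial $D=s^3+d_2s^2+d_1s+d_0$, put $\Delta=d_1d_2-d_0$. The standard integrals $(2/\pi)\int u^i\,d\omega/|D|^2$ equal $d_2/(d_0\Delta)$, $1/\Delta$, and $d_1/\Delta$ for $i=0,1,2$.

Let $L_D$ and $H_D$ be the admittances defined by $(u-1)^2/|D|^2$ and $u(u-1)^2/|D|^2$. By (2),
$$L_D(j)=j\,\ell(D),\quad H_D(j)=j\,h(D),\qquad \ell(D)=\frac{d_0-d_2}{d_0\Delta},\quad h(D)=\frac{d_1-1}{\Delta}.$$

If $h(D)=0$ or $\ell(D)=0$, then $\beta(H_D)\le2$. In the first case, $H_D$ has zeros at $0$ and $\pm j$. In the second case, removing its series inerter creates poles at $\pm j$, as in Lemma 6. In both cases, two inerters are removed and a damper remains.

*Normalization.* Scale the given minimum function so that $Y=H_D+w^2L_D$, with $w>0$ and $Y(j)=jB$, $B\ne0$. The coefficients $n_i$ of its numerator satisfy
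$$n_1-n_3=B(d_0-d_2),\qquad n_2-n_0=B(d_1-1).$$
The map $\#$ replaces $D$ by a positive multiple of the reversed numerator, and $B$ by $1/B$. Hence one may assume that $\ell(D)\le0$ if $B>0$, and that $h(D)\le0$ if $B<0$.

The circuits below have boundedly many elements. Any limit of them is therefore realized by one of the same configurations, with some elements opened or shorted. Since the index is locally constant, one may perturb $D$ so that its roots are simple and the assumed inequality is strict.

By the signs of the residues, $\nu(Y)=1$ means that $D=(s+x)(s^2+p_1s+p_0)$ with $x<w$, where one of the following holds:

- **(i)** the other two roots are non-real or lie in $(-x,0)$;
- **(ii)** they are $-x_2,-x_3$, with $w<x_2<x_3$.

Put $p=s^2+p_1s+p_0$ and $D_a=(s+a)p$. Let $U$ be defined by $(u-1)^2/|p|^2$. Then, for every $a>0$,
$$Y=U+(w^2-x^2)L_D,\qquad U=H_{D_a}+a^2L_{D_a},\qquad U(j)=j\,\frac{p_0-1}{p_0p_1}.$$

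If $B>0$, then $U(j)/j>B$, so $p_0>1$. Take $a=p_1/(p_0-1)>x$ and $c=jB/U(j)\in(0,1)$. Then $\ell(D_a)=0$.

If $B<0$, take $a=(1-p_0)/p_1>x$ and $c=1$. Then $h(D_a)=0$.

In both cases,
$$Y_1=Y-cH_{D_a}=(1-c)U+(w^2-x^2)L_D+ca^2L_{D_a}$$
is positive-real. If $B>0$, then $Y_1(j)=0$. If $B<0$, then (2) gives $F_1(\infty)-F_1(j)=(w^2-x^2)h(D)<0$, so a series spring $F_1(j)$ can be removed, which creates poles at $\pm j$. By Lemma 1, $Y_1$ needs only one inerter, provided that $\nu(Y_1)\le1$.

*Case (i).* The residues of $Y_1$ at $-x$ and $-a$ are positive. If $p$ has real roots, the residue at the root nearer the origin is also positive. Hence $\nu(Y_1)\le1$.

*Case (ii).* For $B<0$, put $e=(s+a)(s+x_2)$. For $B>0$, put
$$e=s^2+ts+1+t/x_3,\qquad t=1/B-x_3.$$
In both cases, let $D'=(s+x_3)e$ and now take $Y_1=Y-H_{D'}$. For $B<0$, this is the function already considered.

For $B>0$, one has $\ell(D')=0$ and $h(D')=B$, so again $Y_1(j)=0$. Since $B<h(D_a)=1/(a+x_2+x_3)$, one has $t>a+x_2$. The value $t=a+x_2$ would give $e=(s+a)(s+x_2)$. As $x_2x_3>1$, increasing $t$ from that value decreases $e(-x_2)$ and increases $|e|^2$ for $u\ge0$.

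Thus, for either sign of $B$, $e=(s+a_1)(s+a_2)$ with $a_1\le x_2\le a_2$, and $|e|^2\ge(u+x^2)(u+x_2^2)$ for $u\ge0$. Therefore
$$\rho_1=\frac{(u-1)^2N}{|D|^2|e|^2}\ge0,\qquad N=(u+w^2)|e|^2-u(u+x^2)(u+x_2^2).$$

By Lemma 2, it suffices to bound the index when the five poles are distinct. The residues of $Y$ at $-x$ and $-x_2$ are positive, and that of $H_{D'}$ at $-a_1$ is negative. So $Y_1$ has positive residues at these three poles.

The polynomial $N$ has degree at most two, with $N(0)>0$, $N(-w^2)<0$, and $N(-x_2^2)>0$. Hence $N>0$ for $u<-x_2^2$, and the residue at the leftmost pole is positive as well. Therefore $\nu(Y_1)\le1$. ∎

## Appendix C. Proof of Lemma 9

Write $k=F_*(0)$. Direct evaluation of (8) gives
$$k<\frac1{30000},\qquad F_*'(0)>300k,\qquad F_*(1)=1,\qquad F_*'(1)>1.99,$$
$$F_*(1/2)>0.252,\qquad F_*(4)<15.602,\qquad F_*(100)>4000.$$

Suppose that $F_*=F_1+F_2$ as in the lemma. By Lemma 2, both parts are rational, and
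$$\nu(Y_1)+\nu(Y_2)\le3. \tag{10}$$
By positivity, each $F_i$ is bounded on $(0,\infty)$ and has no pole on $j\mathbb R$. Also, $0\le\rho_i\le\rho_*$ and $F_1(0)\le k$.

Each $F_i$ is therefore lossless at $j$, and is a nonnegative constant unless it is lossy. By Lemma 4, $F_1(j)\ge0$, and $F_1/(s^2+1)$ is nonincreasing on $[1,\infty)$. Hence $F_2(j)\le-1$, and Lemma 5 applies to $F_2$.

**Step 1: form (5) is impossible.** Suppose that $F_2$ has that form. Write $\Lambda=\kappa_0:R=s^2/(a+bs^2)$, with a new constant $b\ge0$. Then
$$H:=F_*-\Lambda=F_1+\frac{F_3}{(1+R/\kappa_0)\big(1+(R+F_3)/\kappa_0\big)}\ge0.$$
Since $R$ and $F_3$ are nondecreasing, $H/(s^2+1)$ is nonincreasing on $[1,\infty)$. Thus $H'(1)\le H(1)$, and
$$1.99<F_*'(1)\le2\Lambda(1)+H(1)=2-H(1).$$
So $H(1)<0.01$ and $a+b<1.0102$.

From $\Lambda(4)\le F_*(4)$, one obtains $a+16b>1.0255$. Hence $b>0.001$ and $\Lambda<1000$. It follows that $F_*(100)<1000+0.01\cdot10001/2<1051$, which is false.

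**Step 2: consequences of form (6).** One now has $F_2=\kappa_0+P:F_3$.

If $u_1\ge1/2$, then $F_*/(s^2+1/2)$ would be nonincreasing on $[1,\infty)$, because the same holds for each of $F_1,\kappa_0,P,F_3$. This would give $F_*'(1)\le4/3$. Hence $u_1<1/2$.

By Lemma 5, $\kappa_0+P$ is the tangent to $F_2$ at $z=u_1$ in the variable $z=-s^2$. Subtracting this tangent in (2) gives
$$F_2(j)-\kappa_0-P(j)=-(1-u_1)^2\int\frac{u\,d\sigma_2}{(u-u_1)^2(u-1)}.$$
The left side equals $-P(j)^2/(P(j)+F_3(j))\le0$. Therefore
$$\int\frac{u\,d\sigma_2}{(u-u_1)^2(u-1)}\ge0. \tag{11}$$

Let $\phi=\rho_1/\rho_*$. Then $0\le\phi\le1$ for $u\ge0$, $\phi(u_1)=1$, and $\phi\not\equiv1$. In particular, $\phi$ is nonconstant and $F_1$ is lossy.

**Step 3: counting the poles.** Let $D_i$ be the monic denominator of $F_i$, and let $(s+x)qe$ be the least common multiple of $D_1$ and $D_2$.

At a root of $e$, the functions $Y_1,Y_2$ have poles of the same order $l$, with opposite leading coefficients. Such a real pole contributes $l$ to the left side of (10), and such a non-real pair contributes $2l$. Hence $e$ is coprime to $q$, and
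$$\deg e+\big|\{i:q\text{ divides }D_i\}\big|\le3.$$
If equality holds, then $e(-x)\ne0$ and neither $Y_i$ has a negative residue at $-x$. In that case,
$$0\le\phi(-x^2)\le1. \tag{12}$$

Each $\rho_i$ has a double zero at $u=1$ and vanishes at infinity. Thus $\deg D_i\ge3$, and $\deg D_i=3$ forces $\rho_i$ to be a constant multiple of $(u-1)^2/|D_i|^2$. Since $\rho_2(u_1)=0$, one has $\deg D_2\ge4$. Hence $q$ divides $D_2$.

**Step 4: $q$ does not divide $D_1$.** Otherwise $\deg e\le1$. The properties of $\phi$ then force $e=s+a$, $u_1=0$, and
$$\phi=1-\frac{\lambda u}{u+a^2},\qquad\lambda>0.$$
By (12), $1-\lambda\ge a^2/x^2$. By (11),
$$I:=\int\frac{d\sigma_*}{(u+a^2)(u-1)}\ge0.$$
From (2), $\int d\sigma_*/(u-1)=1+k$, and so
$$(1+a^2)I=1+k-\int\frac{d\sigma_*}{u+a^2}.$$
If $a\le1/2$, the last integral is at least $4(F_*(1/2)-k)>1+k$. Hence $a>1/2$. It follows that
$$k\ge F_1(0)-F_1(j)=\int\frac{\phi\,d\sigma_*}{u-1}=(1-\lambda)(1+k)+\lambda a^2I>\frac1{4x^2},$$
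which is false.

**Step 5: the form of $F_1$.** It remains to consider $D_1=(s+x)e$ with $e=s^2+e_1s+e_0$. Then $D_2$ equals $eq$ or $(s+x)eq$, and $\phi=c\Psi/|e|^2$ with $c>0$.

The polynomial $N=|e|^2-c\Psi$ is nonzero, is nonnegative for $u\ge0$, and vanishes at $u_1$. Since $\Psi>0$ on $\mathbb R$, (12) gives
$$N(-x^2)\ge0. \tag{13}$$
If $u_1>0$, then $N=(1-c)(u-u_1)^2$. In all cases, $\chi:=uN/(u-u_1)^2$ is a nonzero polynomial of degree at most one with nonnegative coefficients.

With $d\tau=d\sigma_*/|e|^2$, inequality (11) reads $\int\chi\,d\tau/(u-1)\ge0$. The function $u\Psi/\chi$ is strictly increasing, because $\Psi$ has positive coefficients. Therefore
$$F_1(\infty)-F_1(j)=c\int\frac{u\Psi\,d\tau}{u-1}>c\,\frac{\Psi(1)}{\chi(1)}\int\frac{\chi\,d\tau}{u-1}\ge0.$$
This excludes type (II) for $F_1$, since that type satisfies $F_1(\infty)\le F_1(j)$. Hence $F_1$ is of type (I), and
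$$F_1=\kappa_1+\frac{c_1(s^2+1)(s+w)}{(s+x)e},\qquad\kappa_1\ge0,\ c_1>0,\ w\ge0.$$

For type (I), $(F_1-\kappa_1)/(s^2+1)$ is positive at $j$. Thus
$$\arg(j+x)+\arg e(j)=\arg(j+w)\le\pi/2.$$
In particular, $e_0>1$. So $1-\phi(0)=N(0)/e_0^2\le u_1^2<1/4$, and
$$F_1'(0)=\phi(0)F_*'(0)>225k.$$
If $w>0$, logarithmic differentiation gives $F_1'(0)\le(F_1(0)-\kappa_1)/w\le k/w$. Hence $w<1/225$.

Let $\alpha=\arg q(j)=\arctan(1/100)$. Then
$$\theta:=\arg(j+x)+\arg e(j)+\arg q(j)=\frac\pi2-\arctan w+\alpha\in\Big(\frac\pi2,\ \frac\pi2+\alpha\Big]. \tag{14}$$

**Step 6: $F_3$ is not of type (I).** Suppose that $F_3=\kappa+(c_3(s^2+1)):g$. Then $g$ is rational, and it is bounded because $F_2$ is. One has
$$F_2-\kappa_0=P-\frac{P^2}{P+\kappa}+\frac{P^2}{(P+\kappa)^2W},\qquad W=\frac1{P+\kappa}+\frac1{c_3(s^2+1)}+\frac1g.$$
Since $g$ is nonconstant, $W$ has no zero on $j\mathbb R$. Its zeros are therefore exactly the poles of $F_2$, with the same multiplicities.

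Let $n_g$ be the monic numerator of $g$. By Lemma 5, $P(j)+\kappa>0$. Hence
$$W=\frac{c_4D_2}{(P+\kappa)(s^2+1)\,n_g},\qquad c_4>0.$$
As $0<W(\infty)<\infty$, one has $\deg D_2=4+\deg n_g$. So $\deg n_g=1$ and $D_2=(s+x)eq$.

The function $(s^2+1)W$ is positive at $j$. Thus $\theta\equiv\arg n_g(j)\pmod{2\pi}$, where $0<\arg n_g(j)\le\pi/2$. This contradicts (14).

**Step 7: $F_3$ is not of type (II).** Suppose that $F_3=\kappa:(c_3s^2/(s^2+1)+g)$. Put $p=1+P/\kappa$ and $\Lambda=P/p$. By Lemma 5, $p(j)>0$. One has
$$F_2-\kappa_0=\Lambda-\frac{\Lambda^2}W,\qquad W=\Lambda+\frac{c_3s^2}{s^2+1}+g. \tag{15}$$
The only possible zero of $W$ on $j\mathbb R$ is a simple zero at the origin, which requires $u_1=0$ and $g(0)=0$. With $d_g$ the monic denominator of $g$, it follows that
$$W=\frac{c_4\,s^\epsilon D_2}{p\,(s^2+1)\,d_g},\qquad c_4>0,\quad\epsilon\in\{0,1\}.$$

The function $pW$ grows at least like $s^2$, so $\deg d_g\le2$ and $0\le\arg d_g(j)<\pi$. Since $(s^2+1)W$ is negative at $j$, these bounds and (14) give
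$$\epsilon\,\frac\pi2+\arg D_2(j)-\arg d_g(j)=\pi.$$
By (14) and $\arg(j+x)>\alpha$, this forces $\epsilon=1$, $D_2=(s+x)eq$, and $\arg d_g(j)\le\alpha$. Hence $u_1=0$, and
$$\frac{g(s)}s=r_\infty+\sum_l\frac{r_l}{s+y_l},\qquad r_\infty\ge0,\quad r_l>0,\quad y_l\ge100.$$

Take imaginary parts in (15) on $j\mathbb R$, and compare with $\rho_2=r(u-1)^2N/|D_2|^2$. This shows that $N$ is a positive multiple of
$$u\,|d_g|^2\Big(r_\infty+\sum_l\frac{r_ly_l}{u+y_l^2}\Big).$$
Since $x<100$, this expression is negative at $u=-x^2$, which contradicts (13). All cases have now been excluded. ∎
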